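\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Tight Scale-Locality Bounds for Partial Detection\\ with Threshold and Noisy Group Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many randomized non-adaptive tests are needed to find $\ell$ defective items among $n$ when the number $d$ of defectives is unknown. For standard group tests, Bshouty proved the lower bound $\Omega(\ell\log^2(n/\ell))$ and asked how the complexity depends on a threshold, a gap, and noise. We determine all three dependences simultaneously.

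Suppose that a test is positive if it contains at least $t$ defectives, negative if it contains fewer than $t-g$, and positive with an arbitrary nondecreasing probability in between. Each answer is then flipped with probability $\rho$. For $\ell,t\le n^{1-\eps}$ and $d\ge2\max\{\ell,t\}$, the worst-case complexity is
\[
  \Theta_\eps\!\left(\frac{\max\{\ell,t\}\,\bigl(g+\sqrt{\min\{\ell,t\}}\bigr)}{(1-2\rho)^2}\,\log^2 n\right).
\]
The lower bound charges a test only for what it reveals about the reported items, instead of for its whole entropy.

We also sharpen the bound for standard tests. As $\ell$ and $n/\ell$ grow, the complexity for success probability $p$ lies between $(3/\pi^2-o(1))\,p\,\ell\ln^2(n/\ell)$ and $(1/(2\ln2)+o(1))\,p\,\ell\ln^2(n/\ell)$.
\end{abstract}

\section{Introduction}

In group testing, which goes back to Dorfman~\cite{Dorfman}, one searches for the defective items $I\subseteq[n]$ by testing subsets of $[n]$. A standard test reports whether the subset meets $I$. Damaschke~\cite{Damaschke} introduced threshold tests, which need several defectives to become positive and may have a gap in which the answer is not determined. Non-adaptive designs for an adversarial gap appear in~\cite{Cheraghchi}. Chan et al.~\cite{Chan} studied random answers in the gap, and Cheng, Jaggi, and Zhou~\cite{CJZ} allowed any nondecreasing probability of a positive answer. For recent work on threshold tests see~\cite{HMR,Coja}. These papers aim to recover the whole set $I$.

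Partial detection asks only for $\ell$ members of $I$. Early results are due to Ahlswede, Deppe, and Lebedev~\cite{ADL}, Katona~\cite{Katona}, and Gerbner and Vizer~\cite{GV}. For randomized non-adaptive algorithms that use standard tests and do not know $d=|I|$, Bshouty and Haddad-Zaknoon~\cite{BH} showed that $O(\ell\log^2n)$ tests suffice. Bshouty~\cite{B} then proved the lower bound
\[
  \Omega\!\left(\ell\log^2(n/\ell)\right),
\]
with an unspecified constant. The same expression was known for the related problem of finding $\ell$ nonzero coordinates from a linear sketch~\cite{KNPWWY}. The paper~\cite{B} ends with two questions about threshold, gap-threshold, and noisy tests. What is the optimal dependence on these parameters? Does an unknown $d$ still cost one logarithmic factor?

We answer both questions for random answers in the gap. For threshold $t$, gap $g$, and noise rate $\rho$, we prove the lower bound
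\[
  \Omega\!\left(\frac{\max\{\ell,t\}\,\bigl(g+\sqrt{\min\{\ell,t\}}\bigr)}{(1-2\rho)^2}\,\log^2(n/\ell)\right)
\]
for all $t\le n^{1-\eps}$, and we match it when also $\ell\le n^{1-\eps}$. The bound of~\cite{B} is the case $t=1$, $g=0$, $\rho=0$. An estimate of $d$ within a factor of two saves a factor $\Theta(\log n)$.

The dependence on $t$ has two regimes. Without a gap or noise, the complexity is $\Theta(\ell\sqrt t\log^2n)$ for $\ell\ge t$ and $\Theta(t\sqrt\ell\log^2n)$ for $\ell\le t$. By contrast, when $d\le n^{1-\eps}$ is known exactly, full recovery takes $\Theta(d\log n)$ tests whatever the threshold~\cite{CJZ}.

We also improve the result of~\cite{B} in its own model. We show that the leading constant is proportional to the success probability up to a factor $\pi^2/(6\ln2)<2.38$, and we give explicit values for both bounds. We do not determine the exact constant.

\subsection{Our Technique}

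We follow the scale-locality plan of~\cite{B}, which has a precursor in~\cite{BCHHO}. One bounds the information needed at each scale of $d$, bounds what one test supplies over all scales, and compares the totals. In~\cite{B} the supply is measured by the entropy of the answer. A noiseless threshold test is unpredictable whenever its expected number of defectives is within about $\sqrt t$ of $t$. Entropy therefore leads only to $\ell\sqrt t\log^2(n/\ell)$, which is too small when $\ell\ll t$. Most of that entropy comes from defectives that the algorithm never reports.

To discount them, let $L$ be the output. We reveal $I\setminus L$ together with a small random sample of $L$. Most of $L$ remains to be identified. However, the revealed sets predict the number of defectives in a relevant test to within about $\sqrt s$, where $s=\min\{\ell,t\}$. This use of sampling is in the spirit of Maurey's empirical method~\cite{Pisier}. Put $w=g+\sqrt s$. A test now matters only when its count is within about $w$ of $t$, which happens on a $w/t$ fraction of one scale. There it supplies about $(1-2\rho)^2s/w^2$ units of information. Since $L$ depends on the noise, conditioning on $L$ would bias the answers. We instead sum over all candidates for $L$ using H\"older's inequality, as in converses of Arimoto's type~\cite{Arimoto}.

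For the upper bound we try all dyadic guesses for $d$, as in~\cite{BH}. A test consists of a random half of a small block together with a reference group that raises the count to the threshold. Reference groups are taken from~\cite{Chan}, and items are decoded separately as in~\cite{Chan,CJZ}. Putting about $s$ defectives in the block and randomizing the size of the reference group lets us use only $O(t/w)$ ranges of sizes per guess.

For standard tests we add random defectives one at a time and measure the information about the last one. The entropies of the answer vectors telescope, leaving at most $\pi^2/6$ per test. The same integral gives the capacity of a write-once memory whose previous state is unknown to encoder and decoder~\cite{WWZK}.

\section{Model and Main Results}

Fix integers $t\ge1$ and $0\le g<t$, and a noise rate $0\le\rho<1/2$. A \emph{$(t,g)$-profile} is a nondecreasing function $f:\{0,1,\dots\}\to[0,1]$ with $f(k)=0$ for $k<t-g$ and $f(k)=1$ for $k\ge t$. The answer to a test $Q\subseteq[n]$ is $1$ with probability
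\[
  F(|Q\cap I|),\qquad\text{where}\quad F(k)=\rho+(1-2\rho)f(k),
\]
and is $0$ otherwise. Answers are independent given $I$ and the tests. For $g=0$ there is only one profile. \emph{Standard tests} have $t=1$, $g=0$, and $\rho=0$.

An algorithm uses a random seed to choose $q$ tests. From the seed and the answers it computes an $\ell$-set $L$, and it succeeds if $L\subseteq I$. It has \emph{success probability $p$} if it succeeds with probability at least $p$ for every $I$ with\footnote{A promise is necessary because fewer than $t-g$ defectives are invisible. Slack is also needed for standard tests when $\ell$ is close to $n$: the case $d=\ell$ is full recovery, which takes $\Omega(\min\{n,\ell\log n\})$ tests~\cite{BPS}. The promise only strengthens our lower bounds.}
\[
  d=|I|\ge2\max\{\ell,t\}.
\]
We assume $n\ge2\max\{\ell,t\}$ and write
\[
  \gamma=1-2\rho,\qquad s=\min\{\ell,t\},\qquad w=g+\sqrt s,\qquad
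  \Lambda=\frac{\max\{\ell,t\}\,w}{\gamma^2}=\frac{\ell tw}{s\gamma^2},\qquad N=\ln\frac n\ell .
\]
Note that $1\le\sqrt s\le w\le2t$.

\begin{theorem}[Main theorem]\label{thm:main}
For every $0<\eps<1$ there is $c_\eps>0$ with the following property. Let $\ell\le c_\eps n$ and $t\le n^{1-\eps}$, and let $g$ and $\rho$ be arbitrary. There is a $(t,g)$-profile for which every algorithm with success probability $2/3$, even one that knows the profile, has
\[
  q\ge c_\eps\,\Lambda\ln^2(n/\ell).
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $n,\ell,t,g,\rho$ there is an algorithm that has success probability $2/3$ for every $(t,g)$-profile and uses
\[
  O\!\left(\Lambda\log n\,\log(n/\ell)\right)
\]
tests. The implied constant is absolute.
\end{theorem}

\begin{corollary}\label{cor}
Let $\ell,t\le n^{1-\eps}$ and let $n$ be large in terms of $\eps$. For success probability $2/3$ and the worst $(t,g)$-profile, the complexity is
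\[
  \Theta_\eps(\Lambda\log^2n).
\]
If the algorithm is given an integer $D$ with $D\le d<2D$, where $2\max\{\ell,t\}\le D\le n^{1-\eps}$, then the complexity is $\Theta_\eps(\Lambda\log n)$.
\end{corollary}

\begin{theorem}[Standard tests]\label{thm:const}
Fix $0<p<1$, and let $q_p(n,\ell)$ be the least number of standard tests that allows success probability $p$. As $n/\ell\to\infty$, uniformly in $\ell$,
\[
  q_p(n,\ell)\ge\left(\frac{3p}{\pi^2}-o(1)\right)\ell\ln^2(n/\ell).
\]
If also $\ell\to\infty$, then
\[
  q_p(n,\ell)\le\left(\frac{p}{2\ln2}+o(1)\right)\ell\ln^2(n/\ell).
\]
\end{theorem}

\section{Lower Bound}

In this section $r=\lceil36/\eps\rceil$, and $C$ denotes constants that depend only on $\eps$. By taking $c_\eps$ small we may assume that $N$ is large in terms of $\eps$. We may also assume that no test is empty, since the answer to an empty test can be simulated from the seed.

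The hard profile is a smooth ramp. Put $b=(g+1)/2$, and for real $x$ define
\[
  \alpha(x)=\frac\pi2\min\left\{1,\frac{\max\{0,x-t+b\}}{b}\right\},\qquad f(k)=\sin^2\alpha(k).
\]
This is a $(t,g)$-profile. The function $\alpha$ is constant on each side of $[t-b,t]$, and
\[
  b\le t/2,\qquad b\le w,\qquad b+\sqrt s\ge w/2 .
\]

\subsection{Predicting an Answer}

For $a\in[0,1]$ and $\hat a\in(0,1)$ let
\[
  \Psi(a,\hat a)=\ln\left(a^r\hat a^{1-r}+(1-a)^r(1-\hat a)^{1-r}\right)\ge0 .
\]
This is $r-1$ times the R\'enyi divergence of order $r$ between two bits. If $P$ and $M$ are product distributions on $\{0,1\}^q$ with coordinate means $a_i$ and $\hat a_i$, then H\"older's inequality gives, for every event $E$,
\begin{equation}\label{eq:holder}
  P(E)\le M(E)^{1-1/r}\exp\left(\frac1r\sum_{i=1}^q\Psi(a_i,\hat a_i)\right).
\end{equation}

Fix $d$. Given sets $J,R\subseteq[n]$, we predict the answer to a test $Q$ as follows. Let
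\[
  x=|Q\cap J|+r|Q\cap R|,\qquad
  \theta=\min\left\{1,\frac{|Q|d}{nt}\right\}^{1/(4r)},\qquad
  \eta=\frac{\theta\sqrt s}{2(w+|x-t|)}\in(0,1/2].
\]
Let $\beta$ be the point of $[\eta,\pi/2-\eta]$ closest to $\alpha(x)$. The predicted probability of the answer $1$ is
\[
  \hat F_{J,R}(Q)=\rho+\gamma\sin^2\beta .
\]
The margin $\eta$ keeps the divergence finite when $\rho=0$.

\begin{lemma}[Cost of a prediction]\label{lem:predict}
There is a constant $C_1$, depending only on $\eps$, such that the following holds. Let $L\subseteq I$ with $|L|=\ell$ and $|I|=d$, and let $J=I\setminus L$. Let $R$ contain each element of $L$ independently with probability $1/r$. Then for every test $Q$, with $k=|Q\cap I|$,
\[
  \E_R\,\Psi\bigl(F(k),\hat F_{J,R}(Q)\bigr)\le
  \phi(Q,I):=\frac{C_1\gamma^2s}{(w+|k-t|)^2}\left(\theta^2+\theta^{-2r}\,\1\!\left[k\ge\frac t{2r}\right]\right).
\]
\end{lemma}

The \emph{cost} $\phi(Q,I)$ does not depend on $L$.

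\begin{proof}
Write $\hat F=\hat F_{J,R}(Q)$ and $\Psi=\Psi(F(k),\hat F)$.

\medskip
\noindent\textbf{The divergence for a fixed $R$.}
Put $u=\sin^2\alpha(k)-\sin^2\beta$ and $v=\frac14\sin^22\beta$. Then $F(k)-\hat F=\gamma u$. Also $\hat F(1-\hat F)\ge v$, because $\hat F$ lies between $\sin^2\beta$ and $1/2$. Let $1+\delta$ be the likelihood ratio of the true bit to the predicted bit. Under the predicted distribution,
\[
  \E\delta=0,\qquad \E\delta^2\le\gamma^2u^2/v,\qquad|\delta|\le|u|/v .
\]
Taylor's formula gives $(1+\delta)^r\le1+r\delta+r^2\delta^2(1+|\delta|)^{r-2}$. Hence
\[
  \Psi\le r^2\gamma^2\,\frac{u^2}v\left(1+\frac{|u|}v\right)^{r-2}.
\]
Let $\Delta=|\alpha(k)-\beta|$ and $A=1+\Delta/\eta$. Since $\sin2\beta\ge\eta$,
\[
  |u|=\bigl|\sin(\alpha(k)-\beta)\sin(\alpha(k)+\beta)\bigr|\le\Delta(\sin2\beta+\Delta)\le\Delta A\sin2\beta .
\]
So $u^2/v\le4\eta^2A^4$ and $|u|/v\le4A^2$. Using also $|\beta-\alpha(x)|\le\eta$, we obtain
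\begin{equation}\label{eq:psi}
  \Psi\le C\gamma^2\eta^2A^{2r},\qquad A\le2+\frac{|\alpha(k)-\alpha(x)|}\eta .
\end{equation}

\medskip
\noindent\textbf{The error in the predicted count.}
Define
\[
  y=1+\frac{|k-t|}w,\qquad y'=1+\frac{|x-t|}w,\qquad\xi=1+\frac{|x-k|}{\sqrt{sy}} .
\]
The difference $x-k$ is a sum of at most $\min\{k,\ell\}$ independent mean-zero variables, each ranging over an interval of length $r$. Moreover $\min\{k,\ell\}\le2sy$. This is clear if $s=\ell$, and if $s=t$ it follows from $k\le t+w(y-1)\le2ty$. By Hoeffding's inequality, $\Pr[\xi\ge1+z]\le2e^{-z^2/r^2}$ for $z>0$. Therefore
\begin{equation}\label{eq:moment}
  \E\,\xi^{10r+4}\le C .
\end{equation}
Since $\sqrt s\le w$, we have $|y-y'|\le|x-k|/w\le(\xi-1)\sqrt y$. Thus $y'\le\xi y$. Also $y\le\xi^2y'$, because $y>y'$ implies $\sqrt y\le\sqrt{y'}+\xi-1\le\xi\sqrt{y'}$. It follows that
\begin{equation}\label{eq:eta}
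  \eta=\frac{\theta\sqrt s}{2wy'}\le\frac{\theta\sqrt s\,\xi^2}{w+|k-t|}.
\end{equation}

\medskip
\noindent\textbf{Bounding $A$.}
If $\alpha(k)=\alpha(x)$, then $A\le2$. Otherwise the interval between $k$ and $x$ meets $[t-b,t]$. Then $\max\{k,x\}\ge t/2$, and $x\le rk$ gives $k\ge t/(2r)$. Also $|k-t|\le b+|x-k|$, so $y\le2+(\xi-1)\sqrt y$ and hence $\sqrt y\le2\xi$. Consequently $y'\le4\xi^3$ and $|x-k|\le2\xi^2\sqrt s$. This yields
\[
  |\alpha(k)-\alpha(x)|\le\frac\pi2\min\left\{1,\frac{|x-k|}b\right\}
  \le\pi\xi^2\min\left\{1,\frac{\sqrt s}b\right\}\le\frac{4\pi\xi^2\sqrt s}w ,
\]
and so $A\le2+8\pi\xi^2y'/\theta\le C\xi^5/\theta$. In both cases,
\[
  A^{2r}\le C\xi^{10r}\left(1+\theta^{-2r}\,\1[k\ge t/(2r)]\right).
\]
Substitute this and \eqref{eq:eta} into \eqref{eq:psi}. The lemma follows from \eqref{eq:moment} and $\theta\le1$.
\end{proof}

\subsection{Success at One Scale Requires a Large Cost}

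For fixed tests $Q_1,\dots,Q_q$, let $K(I)=\sum_{i}\phi(Q_i,I)$. The next lemma shows that a decoder rarely succeeds on sets of small total cost.

\begin{lemma}[Cost needed at one scale]\label{lem:one-scale}
Fix the tests and a deterministic decoder. Let $\ell\le d\le ne^{-\eps N/2}$, and let $I$ be a uniformly random $d$-subset of $[n]$. Then
\[
  \Pr[\text{the decoder succeeds and }K(I)\le\ell N]\le1/3 .
\]
\end{lemma}

\begin{proof}
Call this probability $p_0$. Let $P_I$ be the distribution of the answers when the defective set is $I$. Let $E_L$ be the set of answer vectors that the decoder maps to $L$. Let $\mathcal P$ consist of the pairs $(I,L)$ with $|I|=d$, $K(I)\le\ell N$, $L\subseteq I$, and $|L|=\ell$. Then
\[
  \binom nd\,p_0=\sum_{(I,L)\in\mathcal P}P_I(E_L).
\]

Take $(I,L)\in\mathcal P$, and let $J$ and $R$ be as in Lemma~\ref{lem:predict}. By that lemma and Markov's inequality, the conditions
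\[
  \sum_i\Psi\bigl(F(|Q_i\cap I|),\hat F_{J,R}(Q_i)\bigr)\le3\ell N,\qquad|R|\le2\ell/r
\]
fail with probability at most $1/3$ and $1/2$, respectively. Fix a set $R=R(I,L)$ that satisfies both. Let $M_{J,R}$ be the product distribution with means $\hat F_{J,R}(Q_i)$. By \eqref{eq:holder},
\[
  P_I(E_L)\le e^{3\ell N/r}M_{J,R}(E_L)^{1-1/r}.
\]
Distinct pairs with the same $(J,R)$ have distinct sets $L$, since $I=J\cup L$. Their events $E_L$ are disjoint, so
\[
  \sum_{(I,L)\in\mathcal P}M_{J,R}(E_L)\le B:=\binom n{d-\ell}\sum_{i\le2\ell/r}\binom ni .
\]
As $|\mathcal P|\le\binom nd\binom d\ell$, a second application of H\"older's inequality gives
\[
  p_0^{\,r}\le e^{3\ell N}\binom d\ell\left(B\Big/\binom nd\right)^{r-1}.
\]

For large $N$ we have $\binom d\ell\le(en/\ell)^\ell\le e^{2\ell N}$ and
\[
  \frac{\binom n{d-\ell}}{\binom nd}\le\left(\frac{2d}n\right)^\ell\le e^{-\eps\ell N/3},\qquad
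  \sum_{i\le2\ell/r}\binom ni\le\left(\frac{enr}{2\ell}\right)^{2\ell/r}\le e^{3\ell N/r}\le e^{\eps\ell N/12}.
\]
Hence $B/\binom nd\le e^{-\eps\ell N/4}$. Since $(r-1)\eps/4\ge8$, we conclude that $p_0^{\,r}\le e^{-3\ell N}$. Thus $p_0\le1/3$ for large $N$.
\end{proof}

\subsection{One Test Has Small Cost over All Scales}

Let $I_d$ be a uniformly random $d$-subset of $[n]$. We give the size $d$ the weight $1/d$, so each dyadic range of sizes has constant weight.

\begin{lemma}[Scale locality]\label{lem:locality}
For every nonempty test $Q$,
\[
  \sum_{d=1}^n\frac1d\,\E\,\phi(Q,I_d)\le\frac{C\gamma^2s}{tw}.
\]
\end{lemma}

\begin{proof}
Order $[n]$ at random and let $I_d$ be the first $d$ items. Write $\mu_d=|Q|d/n$. For $1\le k\le|Q|$, let $T_k$ be the position of the $k$th element of $Q$ in this order. Given $I_d$, the $d$th item is uniform in $I_d$. Therefore
\begin{equation}\label{eq:arrival}
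  \frac1d\Pr[\,|Q\cap I_d|=k\,]=\frac1k\Pr[T_k=d].
\end{equation}
Put $U_k=|Q|T_k/n$. From $\E T_k=k(n+1)/(|Q|+1)$ we get $\E U_k\le k$. Markov's inequality for $|Q\cap I_d|$ gives $\Pr[U_k\le z]\le z/k$, and integrating yields $\E\sqrt{k/U_k}\le2$.

Let $\theta_k=\min\{1,U_k/t\}^{1/(4r)}$. By Jensen's inequality and the last bound,
\[
  \E\,\theta_k^2\le\min\{1,k/t\}^{1/(2r)},\qquad\E\,\theta_k^{-2r}\le1+2\sqrt{t/k}.
\]
By \eqref{eq:arrival}, the event $|Q\cap I_d|=k\ge1$ contributes to the sum in the lemma exactly
\[
  \frac{C_1\gamma^2s}{k\,(w+|k-t|)^2}\left(\E\,\theta_k^2+\1[k\ge t/(2r)]\,\E\,\theta_k^{-2r}\right).
\]
We sum over three ranges of $k$.

\medskip
\noindent\textbf{Large counts: $k\ge t/(2r)$.}
The bracket is at most $C$, so these counts contribute at most
\[
  \frac{C\gamma^2s}t\sum_k\frac1{(w+|k-t|)^2}\le\frac{C\gamma^2s}{tw}.
\]

\noindent\textbf{Small counts: $1\le k<t/(2r)$.}
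Here $|k-t|\ge t/2$, and the contribution is at most
\[
  \frac{C\gamma^2s}{t^2}\sum_{k=1}^t\frac1k\left(\frac kt\right)^{1/(2r)}\le\frac{C\gamma^2s}{t^2}.
\]

\noindent\textbf{The count $k=0$.}
We have $\Pr[Q\cap I_d=\varnothing]\le e^{-\mu_d}$ and $\theta^2\le\mu_d^{1/(2r)}$. The contribution is at most
\[
  \frac{C\gamma^2s}{t^2}\sum_{d\ge1}\frac{\mu_d^{1/(2r)}e^{-\mu_d}}d
  \le\frac{C\gamma^2s}{t^2}\int_0^\infty z^{1/(2r)-1}e^{-z}\,dz\le\frac{C\gamma^2s}{t^2},
\]
because the integrand is decreasing. Since $w\le2t$, the three bounds prove the lemma.
\end{proof}

\subsection{Proof of the Main Theorem}

Let $\mathcal D$ be a set of sizes in $[2\max\{\ell,t\},\,ne^{-\eps N/2}]$. Suppose the algorithm succeeds with probability at least $2/3$ whenever $|I|\in\mathcal D$. For $d\in\mathcal D$, apply Lemma~\ref{lem:one-scale} to each seed and average. We obtain $\Pr[K(I_d)>\ell N]\ge1/3$, and so $\E K(I_d)\ge\ell N/3$. Applying Lemma~\ref{lem:locality} to each test of each seed gives
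\[
  \frac{\ell N}3\sum_{d\in\mathcal D}\frac1d\le\sum_{d\in\mathcal D}\frac{\E K(I_d)}d\le q\cdot\frac{C\gamma^2s}{tw}.
\]
That is,
\begin{equation}\label{eq:master}
  q\ge\frac{\Lambda N}{3C}\sum_{d\in\mathcal D}\frac1d .
\end{equation}
Now $ne^{-\eps N}=n^{1-\eps}\ell^\eps\ge\max\{\ell,t\}$. We may therefore take for $\mathcal D$ all integers between $2ne^{-\eps N}$ and $ne^{-\eps N/2}$. For large $N$ their reciprocals sum to at least $\eps N/3$, and Theorem~\ref{thm:main} follows.\qed

\section{A Matching Upper Bound}

We first handle a single guess $D$ for $d$, assuming $g\le t/2$. In the next lemma, $F$ is any nondecreasing probability of a positive answer and $\gamma$ is a free parameter. The quantities $s,w,\Lambda$ are defined from $\ell,t,g,\gamma$ as before.

\begin{lemma}[One guess]\label{lem:guess}
Let $g\le t/2$, $0<\gamma\le1$, and $D\ge2\max\{\ell,t\}$. There is a non-adaptive procedure with $O(\Lambda\log n)$ tests that accepts a set of items and has the following properties for every $F$ and $I$.
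\begin{enumerate}[label=(\roman*)]
\item It accepts some non-defective item with probability at most $1/(6n^2)$.
\item If $D\le d<2D$ and $F(t)-F(t-g-1)\ge\gamma$, then it accepts at least $\ell$ defective items with probability at least $5/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
The procedure makes $O(\ell/s)$ independent trials in parallel. In a trial, each item joins a block $W$ independently with probability $s/(16D)$. Each item outside $W$ gets an independent uniform label in $[0,1]$. Put $\tau=\gamma/(16000w)$.

For each $u=0,1,\dots,\lfloor20t/w\rfloor$, the trial has a batch of $\lceil C_2\tau^{-2}\ln n\rceil$ independent tests, where $C_2$ is a large absolute constant. To form a test in batch $u$, choose $v$ uniformly from the window
\[
  [\,uw/D,\ (u+61)w/D\,].
\]
The test consists of a uniformly random subset of $W$ and all items outside $W$ with label at most $v$. The total number of tests is
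\[
  O\!\left(\frac\ell s\cdot\frac tw\cdot\frac{w^2}{\gamma^2}\log n\right)=O(\Lambda\log n).
\]

The \emph{score} of $z\in W$ in a batch is the average over its tests of the answer, taken with a plus sign if $z$ is in the test and a minus sign otherwise. We accept every item that has a score of at least $\tau$ in some batch.

Condition on $W$ and the labels. A non-defective item has mean score $0$. A defective item $z$ has mean score $\frac12\E[F(k+1)-F(k)]$, where $k$ counts the other defectives in a random test of the batch. By Hoeffding's inequality, a score differs from its mean by at least $\tau$ with probability at most $2n^{-C_2/2}$. There are $O(n^2)$ scores in all, so (i) holds for large $C_2$.

\medskip
\noindent\textbf{One defective item.}
Assume the hypotheses of (ii). Fix $z\in I$ and condition on $z\in W$. The number $j$ of other defectives in $W$ has mean at most $s/8$, so $j<s/2$ with probability at least $3/4$. Fix such a block. The number of defectives outside $W$ is $d'\ge d-s\ge d/2\ge t$.

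Let $V_1\le\dots\le V_{d'}$ be their labels, and let $V_0=0$. Each spacing $G_i=V_{i+1}-V_i$ is distributed as the minimum of $d'$ uniform variables. Hence
\[
  \E G_i\le\frac2D,\qquad\Pr\left[G_i<\frac1{20D}\right]\le\frac1{10}.
\]
A test contains $Z\sim\mathrm{Bin}(j,1/2)$ defectives of $W\setminus\{z\}$. Define
\[
  c_i=\sum\Pr[Z=a]\,\bigl(F(k+1)-F(k)\bigr),
\]
where the sum is over integers $a,k$ with
\[
  0\le a\le j,\qquad|a-j/2|\le\sqrt s,\qquad t-g-1\le k\le t-1,\qquad k-a=i .
\]
Chebyshev's inequality gives $\sum_ic_i\ge3\gamma/4$. Since $k\ge t/2-1$ and $a<t/2$, the weights $c_i\ge0$ are supported on an integer interval $[i_0,i_1]\subseteq[0,t-1]$ with $i_1-i_0\le g+2\sqrt s\le2w$.

By Markov's inequality, the events
\[
  V_{i_0}\le\frac{20t}D,\qquad V_{i_1+1}-V_{i_0}\le\frac{60w}D,\qquad
  \sum_{i:\,G_i<1/(20D)}c_i\le\frac12\sum_ic_i
\]
fail with probability at most $1/10$, $1/10$, and $1/5$. Suppose all three hold. Then the window of batch $u=\lfloor V_{i_0}D/w\rfloor$ contains $[V_{i_0},V_{i_1+1}]$. For $i_0\le i\le i_1$, a test of this batch contains exactly $i$ defectives outside $W$ with probability $G_iD/(61w)$, independently of $Z$. As $F$ is nondecreasing, the mean score of $z$ is at least
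\[
  \frac12\cdot\frac D{61w}\sum_ic_iG_i\ge\frac12\cdot\frac D{61w}\cdot\frac1{20D}\cdot\frac{3\gamma}8\ge2\tau .
\]
So, given $z\in W$, the trial accepts $z$ with probability at least $\frac34\cdot\frac35\,(1-2n^{-C_2/2})\ge\frac25$.

\medskip
\noindent\textbf{Collecting $\ell$ items.}
Examine the trials in order. Suppose fewer than $\ell$ defectives have been accepted so far, and let $X$ count the new defectives accepted in the next trial. At least $D/2$ defectives are still available, so $\E X\ge s/80$. Also $\E X^2\le\E|W\cap I|^2\le s^2$. By the Paley--Zygmund inequality, $X\ge s/160$ with probability bounded below by a positive absolute constant. The expected number of trials needed to reach $\ell$ items is therefore $O(\ell/s)$, and Markov's inequality gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the guesses $D=2^i\max\{\ell,t\}\le n$ with $i\ge1$. There are at most $\log_2(n/\ell)$ of them, and one satisfies $D\le d<2D$. If $g\le t/2$, run the procedure of Lemma~\ref{lem:guess} for every guess. Its hypothesis holds because $F(t)-F(t-g-1)=\gamma$.

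If $g>t/2$, let $t_j=\lfloor t/2^j\rfloor$. For every guess and every $j\ge0$ with $t_j\ge1$, run the procedure with the parameters
\[
  t_j,\qquad g_j=t_j-t_{j+1}-1\le t_j/2,\qquad\gamma_j=\gamma\,2^{-j/4}/7 .
\]
The increments $F(t_j)-F(t_{j+1})$ sum to $\gamma$, while $\sum_j\gamma_j<\gamma$. So the hypothesis in (ii) holds for some $j$. The number of tests per guess is
\[
  O\!\left(\max\{\ell,t\}\log n\sum_j\frac{t_j}{\gamma_j^2}\right)
  =O\!\left(\frac{\max\{\ell,t\}\,t}{\gamma^2}\log n\right)=O(\Lambda\log n).
\]

In both cases, output any $\ell$ accepted items, or an arbitrary $\ell$-set if there are too few. We ran at most $n^2$ procedures. With probability at least $5/6$ none accepts a non-defective item, and with probability at least $5/6$ one of them accepts $\ell$ defectives.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\eps\ln n\le N\le\ln n$, so the first statement follows from Theorems~\ref{thm:main} and~\ref{thm:upper}. If $D$ is given, the algorithm above needs only that guess. For the lower bound, note that $2D\le ne^{-\eps N/2}$ for large $n$, and apply \eqref{eq:master} to $\mathcal D=\{D,\dots,2D-1\}$.
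\end{proof}

\section{Explicit Constants for Standard Tests}

We now prove Theorem~\ref{thm:const}. Entropy is measured in nats, and $h$ is the binary entropy function. We use the basic properties of entropy from~\cite{CT}.

\subsection{The Lower Bound}

Let $X_1,X_2,\dots$ be independent uniform items. For fixed tests $Q_1,\dots,Q_q$, let $Y_d$ be the answer vector when the defective set is $\{X_1,\dots,X_d\}$.

\begin{lemma}[Information about the last item]\label{lem:sum}
\[
  \sum_{d\ge1}\bigl(H(X_d)-H(X_d\mid Y_d)\bigr)\le\frac{\pi^2}6\,q .
\]
\end{lemma}

\begin{proof}
The variables $X_d$ and $Y_{d-1}$ are independent, and together they determine $Y_d$. Expanding their joint entropy in two ways gives
\[
  H(X_d)-H(X_d\mid Y_d)=H(Y_d)-H(Y_{d-1})+H(Y_{d-1}\mid X_d,Y_d).
\]
The differences $H(Y_d)-H(Y_{d-1})$ sum to zero, because $H(Y_0)=0$ and $H(Y_d)\to0$.

The $i$th coordinates of $Y_{d-1}$ and $Y_d$ agree unless $X_d\in Q_i$. With $\kappa_i=|Q_i|/n$, subadditivity gives
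\[
  H(Y_{d-1}\mid X_d,Y_d)\le\sum_{i=1}^q\kappa_i\,h\bigl((1-\kappa_i)^{d-1}\bigr).
\]
Tests with $\kappa_i\in\{0,1\}$ contribute nothing. For $0<\kappa<1$, put $z_d=(1-\kappa)^d$. Since $h(z)/z$ is decreasing,
\[
  \sum_{d\ge1}\kappa\,h(z_{d-1})=\sum_{d\ge1}(z_{d-1}-z_d)\frac{h(z_{d-1})}{z_{d-1}}\le\int_0^1\frac{h(z)}z\,dz=\frac{\pi^2}6 .\qedhere
\]
\end{proof}

Consider an algorithm with success probability $p$, and let $d\ge4\ell$. The expected number of repetitions among $X_1,\dots,X_{4\ell}$ is at most $8\ell^2/n$. So there are at least $2\ell$ distinct items with probability at least $1-4\ell/n$, and the algorithm succeeds on $\{X_1,\dots,X_d\}$ with probability at least $p'=p(1-4\ell/n)$. By symmetry among $X_1,\dots,X_d$, its output $L$ satisfies
\[
  \Pr[X_d\in L]\ge p'\ell/d .
\]

Fix the seed, and let $a$ be the conditional probability that $X_d\in L$. An item independent of $Y_d$ lies in $L$ with probability $\ell/n$. The data-processing inequality for relative entropy therefore gives
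\[
  H(X_d)-H(X_d\mid Y_d)\ge a\ln\frac a{\ell/n}+(1-a)\ln\frac{1-a}{1-\ell/n}\ge a\ln\frac{an}{e\ell}.
\]
The right side is convex in $a$ and increasing for $a\ge\ell/n$. Average over the seed and apply Lemma~\ref{lem:sum}. For large $n/\ell$ we get
\[
  \frac{\pi^2}6\,q\ge\sum_{4\ell\le d\le p'n/e}\frac{p'\ell}d\ln\frac{p'n}{ed}\ge\frac{p'\ell}2\ln^2\frac{p'n}{4e\ell}.
\]
This proves the first part of Theorem~\ref{thm:const}.

\subsection{The Upper Bound}

We use a standard constant-weight encoding to identify an isolated defective; see, for example,~\cite{BH,TAS}. A \emph{pool} of size $k$ is a list of $k$ independent uniform items. Take $m=\log_2k+O(\log\log3k)$ tests, with $m\ge2$ and $\binom m{\lfloor m/2\rfloor}\ge k$. Assign distinct $\lfloor m/2\rfloor$-sets of these tests to the $k$ positions, and put each listed item in the tests of its position.

Exactly $\lfloor m/2\rfloor$ tests are positive if and only if exactly one position is defective. We call this a \emph{hit}, and the answers then identify the item. With $\lambda=d/n$, a hit has probability $k\lambda(1-\lambda)^{k-1}$ and returns a uniform element of $I$. The algorithm outputs $\ell$ distinct items returned by hits, if there are that many.

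Fix $0<\delta<(1-p)/2$. Put $M=(1+\delta)\ell$ and $A=\ln N$, and write $\lambda=e^{-v}$. We use two families of independent pools.

\medskip
\noindent\textbf{The main range: $2A\le v\le N-2A$.}
Choose $U$ uniformly in $[0,1)$. For each integer $0\le i\le MN$, use a pool of size $\lceil e^{i/M}\rceil$ if the fractional part of $U+i/(M\sqrt N)$ is less than $p+2\delta$. The selected values of $i/M$ have density $p+2\delta$ in each period of length $\sqrt N$. So for every $U$ the number of tests is
\[
  \sum_{i\text{ selected}}\left(\frac i{M\ln2}+O(\log N)\right)=(p+2\delta+o(1))\frac{MN^2}{2\ln2}.
\]

With probability at least $p+2\delta-2A/\sqrt N\ge p+\delta$, all $i$ with $|i/M-v|\le A$ are selected. Condition on such a $U$. Since $\lambda\le e^{-2A}$, each of these pools has hit probability $(1+o(1))x_ie^{-x_i}$, where $x_i=e^{i/M-v}$. Their expected number of hits is
\[
  (1+o(1))M\int_{-A}^Ae^ue^{-e^u}\,du+O(1)=(1+o(1))M .
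\]
By Chebyshev's inequality there are at least $(1+\delta/2)\ell$ hits with probability $1-o(1)$. Among the first $\lceil(1+\delta/2)\ell\rceil$ hits, the expected number of repetitions is at most $2\ell^2/d=o(\ell)$, because $d\ge\ell e^{2A}$. Hence we find $\ell$ distinct defectives with overall probability at least $(p+\delta)(1-o(1))\ge p$.

\medskip
\noindent\textbf{The ends: $v<2A$ or $v>N-2A$.}
Add $12\ell$ pools of size $k$ for every power of two $k\le n/\ell$ with $\ln k\le2A$ or $\ln k\ge N-2A-1$. These use $O(A\ell N)=o(\ell N^2)$ tests. One of the sizes satisfies $1/2<k\lambda\le1$, and its pools have hit probability at least $1/(2e)$. Since $d\ge2\ell$, each of them returns a new item with conditional probability at least $1/(4e)>1/11$ until $\ell$ items are found. So they succeed with probability $1-o(1)$.

\medskip
Letting $\delta$ tend to zero completes the proof of Theorem~\ref{thm:const}.\qed

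\medskip
If $\log n=o(N^2)$, the same bounds hold under the promise $d\ge\ell$ used in~\cite{B}. Add $O(\ell\log n)$ tests that contain each item independently with probability $1/(2\ell)$. When $d<2\ell$, deleting the items of the negative tests leaves exactly $I$ with probability $1-o(1)$. Hits are never wrong, so the decoder uses this set only when the pools return fewer than $\ell$ items.

\section{Conclusion}

For $\ell,t\le n^{1-\eps}$, partial detection with threshold $t$, a random gap of size $g$, and noise rate $\rho$ has worst-case complexity $\Theta_\eps(\Lambda\log^2n)$. A constant-factor estimate of $d$ removes one logarithm. For standard tests and growing $\ell$ and $n/\ell$, the coefficient of $p\,\ell\ln^2(n/\ell)$ lies between $0.303$ and $0.722$.

Both lower bounds refine the scale-locality argument of~\cite{B} by measuring information about particular items: the reported set in Theorem~\ref{thm:main}, and the last item added in Theorem~\ref{thm:const}.

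\paragraph{Open problems.} Is $1/(2\ln2)$ the exact constant in Theorem~\ref{thm:const}? For $\ell=n^{1-o(1)}$, Theorems~\ref{thm:main} and~\ref{thm:upper} differ by a factor $\log n/\log(n/\ell)$, and the correct order in the general model remains open. Finally, Theorem~\ref{thm:main} also holds when the answers in the gap are adversarial, since an adversary can answer at random. Theorem~\ref{thm:upper} does not cover that model.

\end{document}
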